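\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Bilevel Aggregator-Prosumer Pricing with Overlapping Demand Windows: The Limits of Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shomalzadeh, Scherpen and Camlibel showed that, under certain sign conditions, optimal prices for an aggregator can be obtained from one convex problem when total demand is fixed on disjoint time windows. This paper determines how much of that result survives when the windows may overlap. We keep their sign conditions and assume nonnegative wholesale prices, a feasible preferred demand and a finite optimal profit. For one prosumer and $K$ time-steps, the profit is NP-hard to approximate within $K^{1-\delta}$ for every fixed $\delta>0$, even with equal dissatisfaction weights. A uniform markup found by convex optimization achieves the ratio $O(K\log K)$. If the wholesale price is flat and the weights lie in $[1,K^a]$ for a fixed integer $a\ge0$, a markup achieves $(1+o(1))\frac{a+2}{4}\ln K$, and the constant cannot be lowered unless $\mathrm P=\mathrm{NP}$.
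\end{abstract}

\section{Introduction}

Households that both generate and consume electricity, known as prosumers, usually reach the wholesale market through an aggregator. The aggregator announces prices, and each prosumer answers by rescheduling its flexible demand. Choosing the prices is therefore a bilevel optimization problem. In a real-time market (RTM), it has to be solved within minutes.

Shomalzadeh, Scherpen and Camlibel \cite{SSC} found a model in which this can be done by convex optimization. Their prosumers have quadratic dissatisfaction, bounds on the demand at each time-step, and a fixed total demand over one period. Their proof needs sign conditions on the data, and it needs the price sensitivity matrix to be an M-matrix. They obtain the latter property from the orthogonality of the total-demand constraints.

Orthogonality is lost when demand requirements refer to overlapping periods. One may still hope that some other convex problem recovers the optimal profit, or at least a fixed fraction of it. We ask how large a fraction can be guaranteed.

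Hardness results are known for related models. Kov\'acs \cite{Kov} proved NP-hardness of a tariff problem for demand response. Toll setting against one shortest-path follower is strongly NP-hard and has a logarithmic approximation \cite{RSM}, and it is hard to approximate within any constant below $2$ \cite{BK,CLN09}. A single price gives a logarithmic approximation for general combinatorial followers \cite{BHK,BBM}. Polynomial inapproximability is known for pricing with many customers \cite{BHK,CLN13}. For one agent with quadratic costs, Klimm, Lippke and Warode \cite{KLW} recently showed that choosing a single reward share is NP-hard but admits a fully polynomial approximation scheme. To our knowledge, no approximation threshold was known for the model of \cite{SSC} with overlapping constraints.

In this paper, we drop orthogonality and keep the other hypotheses of \cite{SSC}. Table~\ref{tab} lists the results. The lower bounds apply to all polynomial-time algorithms, and hence to every convex reformulation that can be built and solved in polynomial time. All upper bounds are attained by one method, which adds a uniform markup to the wholesale price.

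\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Wholesale price & Weights & NP-hard ratio & Achieved ratio\\
\midrule
flat & in $[1,K^a]$ & $(1-\delta)\frac{a+2}{4}\ln K$ & $(1+o(1))\frac{a+2}{4}\ln K$\\[2pt]
flat & arbitrary & $K^{1-\delta}$ & $O(K\log K)$\\
nonnegative & equal or arbitrary & $K^{1-\delta}$ & $O(K\log K)$\\
\bottomrule
\end{tabular}
\caption{Results for one prosumer with overlapping windows, under Assumption~\ref{as}. The integer $a\ge0$ and the number $\delta\in(0,1)$ are fixed.}\label{tab}
\end{table}

Several of our tools have precedents. Trying one price on a geometric grid, and building examples from geometric scales of equal revenue, are standard in algorithmic pricing \cite{BHK,BBM,CLN13}. Placing clause gadgets in series and joining contradictory literals goes back to \cite{RSM}. Our proximity argument follows the pattern of \cite{HS}. The main new step is a gadget that lets the aggregator price many scales of one prosumer's demand separately if a formula is satisfiable, and forces a common price on them otherwise.

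Section~\ref{sec:ps} describes the model. Section~\ref{sec:mr} proves the upper bounds and then the lower bounds. Section~\ref{sec:con} concludes.

\subsection*{Notation}
Inequalities between vectors hold in each entry. For a real number $v$, we put $v^+=\max\{v,0\}$ and $v^-=\max\{-v,0\}$. We write $\|w\|_Q^2=w^TQw$. The one-sided derivative of a convex function $f$ at $y$ along $g$ is $f'(y;g)$.

A \emph{potential} on a directed multigraph is a real function $S$ on its nodes. The \emph{tension} of $S$ assigns the value $S(\text{head})-S(\text{tail})$ to each arc. A \emph{circulation} is a signed flow that is conserved at every node. The circulations form the orthogonal complement of the tensions.

\section{Problem Statement}\label{sec:ps}

With personalized prices, the aggregator's problem separates over the prosumers. We therefore consider one prosumer and $K\ge2$ time-steps.

\subsection{Prosumer's Problem}
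The prosumer generates $s\in\R^K$ and chooses a demand $h$ with $\underline h\le h\le\bar h$. It prefers the demand $h^0$, and its dissatisfaction is $\frac12\|h-h^0\|_Q^2$, where $Q$ is diagonal with weights $q_k>0$. It sells $y=s-h$, so a negative entry of $y$ is a purchase. We put
\[
r=s-h^0,\qquad \ell=s-\bar h,\qquad u=s-\underline h .
\]

A \emph{window} is a set of consecutive time-steps. On each of a given list of windows, the total demand must equal the total preferred demand. Let $F$ be the matrix whose rows are the negatives of the indicator vectors of these windows. We require that $F$ has full row rank and that some of the windows partition the horizon. The feasible set is
\[
P=\{y\mid Fy=Fr,\ \ell\le y\le u\}.
\]
The response $y(x)$ to prices $x$ is the unique solution of
\[
\mathrm{LLP:}\qquad \min_{y\in P}\ \tfrac12\|y-r\|_Q^2-x^Ty .
\]
We call $k$ \emph{saturated} at $y$ if $y_k=u_k$.

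\subsection{Aggregator's Problem}
The aggregator trades with the grid at the wholesale prices $p$ and solves
\[
\mathrm{BLP:}\qquad \OPT=\sup_{x\ge0}\ \pi(x),\qquad \pi(x)=(p-x)^Ty(x).
\]
We call $p$ \emph{flat} if its entries are equal.

\begin{assumption}\label{as}
The data are rational and satisfy $\ell\le0\le u$, $\ell\le r<u$ and $p\ge0$. The set $P$ contains a nonnegative vector.
\end{assumption}

The conditions $\ell\le 0\le u$ and $r<u$ are those of \cite[Theorem~4]{SSC}. The condition $\ell\le r$ then says that the preferred demand is feasible. The last condition is equivalent to $\OPT<\infty$. If it fails, separation gives $v\ge0$ with $v^Ty\le-1$ on $P$, and $\pi(tv)\to\infty$ as $t\to\infty$. The converse is Lemma~\ref{lem:basic}(d) below.

Let $M=Q^{-1}-Q^{-1}F^T(FQ^{-1}F^T)^{-1}FQ^{-1}$. For disjoint windows, \cite[Theorems~3 and~4]{SSC} state that $M$ is an M-matrix and that every solution of the convex problem
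\[
\min_{x,y}\ (x-p)^Ty\quad\text{subject to}\quad x\ge0,\ \ y=Mx+r,\ \ \ell\le y\le u
\]
solves BLP. Here we allow the windows to overlap.

An algorithm has \emph{ratio} $R$ if it returns $x\ge0$ with $\pi(x)\ge\OPT/R$. Convex quadratic programs can be solved exactly in polynomial time \cite{KTK}. In particular, $\pi(x)$ can be evaluated in polynomial time.

\section{Main Results}\label{sec:mr}

We first show what convex optimization can achieve. We then prove lower bounds, beginning with a flat price and ending with equal weights. Assumption~\ref{as} is in force throughout.

\subsection{Upper Bounds}

For a markup $t\ge0$, define
\[
f(y)=\tfrac12\|y-r\|_Q^2-p^Ty,\qquad
\psi_t(y)=\sum_k\big(t\,y_k^-+\min\{t,p_k\}\,y_k^+\big),
\]
and consider the convex problem
\[
\mathrm{CVX}(t):\qquad V(t)=\min_{y\in P}\ f(y)+\psi_t(y).
\]
This is the problem of a prosumer that buys at $p_k+t$ and sells at $(p_k-t)^+$. Let $y^t$ be its solution, and let $\Pi(t)=\psi_t(y^t)$.

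\begin{theorem}\label{thm:up}
Solving $\mathrm{CVX}(t)$ for polynomially many $t$ gives a polynomial-time algorithm for BLP with the following ratios.
\begin{enumerate}
\item[(i)] In general, the ratio is $40K\log_2K$.
\item[(ii)] If $p$ is flat, the ratio is $\frac14\Lambda+\frac12\ln(\Lambda+4)+3$, where $\Lambda=\ln(\kappa K^2)$ and $\kappa=\max_kq_k/\min_kq_k$.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. The first is also the main tool for the lower bounds.

\begin{lemma}\label{lem:cert}
Let $x\ge0$ and $y=y(x)$. Suppose that $\hat y\ge0$, that $F\hat y=Fr$, and that $\hat y_k\le u_k$ for every $k$ saturated at $y$. Then
\begin{equation}\label{eq:cert}
\pi(x)\le p^Ty+(y-r)^TQ(\hat y-y).
\end{equation}
\end{lemma}
\begin{proof}
Since $\hat y\ge0\ge\ell$, the direction $\hat y-y$ is feasible for $P$ at $y$. Hence $(Q(y-r)-x)^T(\hat y-y)\ge0$. The claim follows because $x^T\hat y\ge0$.
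\end{proof}

The matrix $F$ is totally unimodular, as it is the negative of an interval matrix \cite{Sch}. By the conformal decomposition theorem \cite{Roc}, every $v\in\ker F$ can be written as
\begin{equation}\label{eq:circ}
v=\sum_i\lambda_ig_i,\qquad \lambda_i>0,\qquad 0\ne g_i\in\ker F\cap\{0,\pm1\}^K,
\end{equation}
where each nonzero entry of $g_i$ has the sign of the corresponding entry of $v$. The directional derivative of a separable convex function is additive over such a decomposition. If $v=y'-y$ with $y,y'\in P$, then $g_i$ is a feasible direction at $y$ and $-g_i$ is one at $y'$.

Let $y^\infty$ minimize $\|y-r\|_Q$ over the nonnegative vectors of $P$, and put
\[
D=\tfrac12\|y^\infty-r\|_Q^2-V(0),\qquad T=\max_kp_k+\sum_kq_k|y^\infty_k-r_k| .
\]

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(a)] One can compute in polynomial time prices $x^t$ with $0\le x^t_k\le p_k+t$, $y(x^t)=y^t$ and $\pi(x^t)=\Pi(t)$.
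\item[(b)] We have $0\le V(\theta t)-V(t)\le(\theta-1)\Pi(t)$ for $\theta\ge1$, and $\Pi(t)\le V(t)-V(0)\le t\|y^0\|_1$.
\item[(c)] For $t\ge T$, we have $y^t=y^\infty$, $V(t)=V(0)+D$ and $\Pi(t)=p^Ty^\infty$.
\item[(d)] We have $\OPT\le D$. If $p=0$, then $\OPT\le D/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The KKT conditions give $z\in\partial\psi_t(y^t)$ such that $y^t$ minimizes $f(y)+z^Ty$ on $P$. Such a $z$ can be found by linear programming. It satisfies $-t\le z_k\le p_k$ and $z^Ty^t=\psi_t(y^t)$. Take $x^t=p-z$.

(b) Use $\psi_t\le\psi_{\theta t}\le\theta\psi_t$, $f(y^t)\ge V(0)$ and $\psi_t(y^0)\le t\|y^0\|_1$.

(c) For $t\ge T$, the objective is $\frac12\|y-r\|_Q^2+\sum_k(t+p_k)y_k^-$. Take $y\in P$ and decompose $y-y^\infty$ as in \eqref{eq:circ}. If $g_i$ decreases no zero entry of $y^\infty$, the derivative at $y^\infty$ along $g_i$ is nonnegative by the definition of $y^\infty$. Otherwise it is at least $t-\sum_kq_k|y_k^\infty-r_k|\ge0$. Thus $y^\infty$ is optimal, and the two formulas follow.

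(d) Let $x\ge0$ and $y=y(x)$. Comparing $y$ with $y^\infty$ in LLP gives $\frac12\|y-r\|_Q^2-x^Ty\le\frac12\|y^\infty-r\|_Q^2$. Therefore $\pi(x)\le\frac12\|y^\infty-r\|_Q^2-f(y)\le D$. If $p=0$, then $V(0)=0$ because $r\in P$. In that case Lemma~\ref{lem:cert} with $\hat y=y^\infty$ gives $\pi(x)\le\frac14\|y^\infty-r\|_Q^2=D/2$.
\end{proof}

The next lemma locates $y^t$ relative to $y^0$ and $y^\infty$. Write $d_k(t)=|y^t_k-y^0_k|$, also for $t=\infty$.

\begin{lemma}\label{lem:prox}
There is a vector $\gamma\ge0$ such that, for every $t>0$,
\begin{enumerate}
\item[(a)] $f(y^t)-V(0)=\sum_k\big(\gamma_kd_k(t)+\frac12q_kd_k(t)^2\big)$;
\item[(b)] $\gamma_k+q_kd_k(t)\le Kt$ whenever $d_k(t)>0$;
\item[(c)] $\|y^t-y^\infty\|_\infty\le\Pi(t)/t$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the KKT conditions, $\nabla f(y^0)-\xi$ is orthogonal to $\ker F$ for some $\xi$ with $\xi_k>0$ only if $y_k^0=\ell_k$, and $\xi_k<0$ only if $y^0_k=u_k$. Put $\gamma_k=|\xi_k|$. Expanding $f$ at $y^0$ gives (a).

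For (b), decompose $y^t-y^0$ as in \eqref{eq:circ}. Optimality of $y^t$ gives, for each $i$,
\[
0\le(f+\psi_t)'(y^t;-g_i)\le Kt-\sum_{k\in\operatorname{supp}g_i}\big(\gamma_k+q_kd_k(t)\big).
\]
Every $k$ with $d_k(t)>0$ lies in one of these supports.

For (c), fix $t'\ge\max\{t,T\}$ and decompose $y^\infty-y^t$ as in \eqref{eq:circ}. Each coordinate term of $f+\psi_t$ is strictly convex, so
\[
(f+\psi_t)'(y^\infty;-g_i)<-(f+\psi_t)'(y^t;g_i)\le0 .
\]
On the other hand, $(f+\psi_{t'})'(y^\infty;-g_i)\ge0$. Hence some coordinate term of
\[
\psi_{t'}(y)-\psi_t(y)=\sum_k\big((t'-t)y_k^-+(p_k-t)^+y_k^+\big)
\]
has a positive derivative at $y^\infty$ along $-g_i$. This coordinate $k\in\operatorname{supp}g_i$ satisfies either $y_k^t<y_k^\infty=0$, or $y^t_k>y_k^\infty\ge0$ and $p_k>t$.

Let $\mathcal I$ be the set of all coordinates of these two kinds. For $k\in\mathcal I$, the $k$th term of $\psi_t(y^t)$ is $t|y^t_k|\ge t|y^t_k-y^\infty_k|$. Since the support of every $g_i$ meets $\mathcal I$,
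\[
\|y^t-y^\infty\|_\infty\le\sum_i\lambda_i\le\sum_{k\in\mathcal I}|y_k^t-y_k^\infty|\le\Pi(t)/t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
If $D=0$, then $x=p$ is optimal, so let $D>0$. For $\theta\in(1,2]$, call the integer powers of $\theta$ \emph{grid points}. Let $\Pi_*$ be the supremum of $\Pi$ over the grid. By Lemma~\ref{lem:basic}, $0<\Pi_*\le D$. Moreover, $V$ increases by $D$ in total, and by at most $(\theta-1)\Pi_*$ in one grid step. We bound $Z=D/\Pi_*$.

(i) Take $\theta=2$. Put $\tau_k=\sqrt{q_k\Pi_*}$ and $\alpha_k(t)=d_k(t)\sqrt{q_k/\Pi_*}$. At every grid point, Lemma~\ref{lem:prox} gives
\begin{gather*}
V(t)-V(0)=\Pi(t)+\sum_k\gamma_kd_k(t)+\tfrac12\Pi_*\sum_k\alpha_k(t)^2,\\
|d_k(t)-d_k(\infty)|\le\Pi_*/t,\qquad \alpha_k(t)\le Kt/\tau_k,\qquad|\alpha_k(t)-\alpha_k(\infty)|\le\tau_k/t .
\end{gather*}
Using a grid point in $[\tau_k/(2\sqrt K),\tau_k/\sqrt K]$, we obtain $\alpha_k(\infty)\le3\sqrt K$.

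Call a grid point \emph{exceptional} if it lies in one of the intervals $[\gamma_k/K,K\gamma_k]$ or $[\tau_k/K^2,K^2\tau_k]$. There are at most $K(6\log_2K+2)$ exceptional points. They form at most $2K$ runs of consecutive grid points.

Let $t$ be a grid point that is not exceptional. If $t<\gamma_k$, then $d_k(t)=0$ by Lemma~\ref{lem:prox}(b). If $t>\gamma_k$, then $\gamma_kd_k(t)$ is within $\Pi_*/K$ of $\gamma_kd_k(\infty)$. If $t<\tau_k$, then $\alpha_k(t)^2\le1/K^2$. If $t>\tau_k$, then
\[
|\alpha_k(t)^2-\alpha_k(\infty)^2|\le K^{-2}\big(6\sqrt K+K^{-2}\big)\le7/K .
\]
Consequently, $V(t)-V(0)$ is within $6\Pi_*$ of
\[
\Phi(t)=\sum_{k:\,\gamma_k<t}\gamma_kd_k(\infty)+\tfrac12\Pi_*\sum_{k:\,\tau_k<t}\alpha_k(\infty)^2 .
\]
The function $\Phi$ is constant on each of the at most $2K+1$ runs of points that are not exceptional. Thus $V$ increases by at most $12\Pi_*$ along each such run. At most $K(6\log_2K+2)+2K$ grid steps remain. It follows that
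\[
\OPT/\Pi_*\le Z\le12(2K+1)+6K\log_2K+4K\le40K\log_2K .
\]

(ii) Some of the windows partition the horizon, and $P$ contains a nonnegative vector. Hence $p^Ty$ is a nonnegative constant on $P$, and it suffices to treat $p=0$. Take $\theta=1+1/b$ for an integer $b\ge\Lambda$ with $b=O(\Lambda)$. Let $q_{\min}$ and $q_{\max}$ be the extreme weights.

Since $r\in P$, optimality in LLP gives $\|y^t-r\|_Q^2\le(x^t)^T(y^t-r)$. As $0\le x_k^t\le t$, the Cauchy--Schwarz inequality yields $\|y^t-r\|_Q^2\le Kt^2/q_{\min}$. Therefore $V(t)\le2\Pi_*$ at all grid points below $t_0=\sqrt{2\Pi_*q_{\min}/K}$. The same inequality gives
\[
T\le\sqrt{2Kq_{\max}D}=t_0K\sqrt{\kappa Z}.
\]
Counting the grid steps in between and using $(\theta-1)/\ln\theta\le\theta$, we get
\[
Z\le2+(\theta-1)\Big(2+\frac{\Lambda+\ln Z}{2\ln\theta}\Big)\le4+\frac\theta2(\Lambda+\ln Z).
\]
Since $\theta\le2$ and $\ln Z\le Z/2$, this implies $Z\le2\Lambda+8$. Substituting back gives $Z\le4+\frac12(\Lambda+1)+\ln(2\Lambda+8)$. The stated ratio follows from $\OPT/\Pi_*\le Z/2$.

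Finally, in both cases we have an explicit bound $Z\le\bar Z$. By Lemma~\ref{lem:basic}(b) and (c), the supremum $\Pi_*$ is attained at a grid point between $D/(\bar Z\|y^0\|_1)$ and $\theta T$. There are polynomially many such points, each of polynomial bit length. The algorithm returns $x^t$ for the best of them.
\end{proof}

\subsection{Lower Bounds for a Flat Price}\label{sec:flat}

For weights in $[1,K^a]$, Theorem~\ref{thm:up}(ii) gives the ratio $(1+o(1))\frac{a+2}4\ln K$. The next theorem shows that this constant is the best possible.

\begin{theorem}\label{thm:flat}
Fix $\delta\in(0,1)$ and an integer $a\ge0$. On instances with $p=0$ that satisfy Assumption~\ref{as}, it is NP-hard to approximate BLP within
\begin{enumerate}
\item[(i)] $K^{1-\delta}$, if the weights are arbitrary;
\item[(ii)] $(1-\delta)\frac{a+2}{4}\ln K$, if $1\le q_k\le K^a$ for all $k$.
\end{enumerate}
\end{theorem}

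Several auxiliary results are needed. The first lets us describe instances by graphs.

\begin{lemma}\label{lem:graph}
Let a connected directed multigraph have equal in-degree and out-degree at every node. Then its arcs can be numbered as time-steps, and windows can be chosen, so that $\ker F$ is the space of tensions.
\end{lemma}
\begin{proof}
Number the arcs along a closed Euler tour $v_0,v_1,\dots,v_K=v_0$. For every two consecutive visits $i<i'$ to a node, take the window $\{i+1,\dots,i'\}$. The windows have distinct right ends, so $F$ has full row rank. Those belonging to $v_0$ partition the horizon. Finally, $Fw=0$ holds if and only if the partial sum $w_1+\dots+w_i$ depends only on $v_i$, that is, if and only if $w$ is a tension.
\end{proof}

From now on we write $w=y-r$. By the KKT conditions, a vector $y\in P$ equals $y(x)$ if there is $\nu\ge0$, supported on saturated arcs, such that
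\begin{equation}\label{eq:kkt}
x-\nu-Qw\quad\text{is a circulation.}
\end{equation}

We reduce from monotone 3-SAT, which is NP-complete \cite{Gold}. An instance has $c$ clauses of at most three literals, and each clause is entirely positive or entirely negative. We list the positive clauses first and denote the set of variables of the $i$th clause by $\mathcal C_i$.

\subsubsection*{The frame}
Let $J$ and $N$ be positive integers, let $1>\eta_1>\dots>\eta_J>0$, and put $\varepsilon=\eta_J/(4cJ)$. A \emph{link of type} $(\rho,\beta)$ is a directed path of $N$ new arcs, with new interior nodes, on which
\[
q_k=1,\qquad p_k=0,\qquad r_k=\frac\rho N,\qquad \ell_k=\frac{\rho-2}N,\qquad u_k=\frac{\rho+\beta}N .
\]
The bounds allow the potential to increase by at most $\beta$ along the link. The link is \emph{saturated} if the increase equals $\beta$. Otherwise, at least one of its arcs is not saturated.

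The \emph{frame} has two common nodes $G$ and $A$, joined by a \emph{deficit link} $G\to A$ of type $(-1,2)$. It also has $J$ branches. Branch $j$ has nodes $B_j$ and $E_j$, and its own nodes $U_{iv}$ and $U'_{iv}$ for $1\le i\le c$ and $v\in\mathcal C_i$. Its links are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Name & Type & Links\\
\midrule
free links & $(0,2)$ & all $A\to U_{1v}$, all $U'_{iv}\to U_{i+1,v'}$, all $U'_{cv}\to B_j$\\
switches & $(1,\varepsilon)$ & all $U'_{iv}\to U_{iv}$\\
wires & $(1,\varepsilon)$ & $A\to U_{iv}$ if clause $i$ is positive\\
 & & $U'_{iv}\to B_j$ if clause $i$ is negative\\
 & & $U'_{iv}\to U_{i'v}$ if clause $i$ is positive and clause $i'$ is negative\\
return link & $(1,\varepsilon)$ & $B_j\to A$\\
gap link & $(1,1-\eta_j)$ & $E_j\to B_j$\\
\bottomrule
\end{tabular}
\end{center}

Every link, including the deficit link, receives an oppositely directed \emph{twin} of type $(1,2)$. This balances the degrees. Let $L$ be the total number of links, so that $J\le L=O(Jc^2)$, and put $H=L/N$. An instance is completed by attaching a further subgraph, called a \emph{load}, between $G$ and each $E_j$.

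The idea is that the aggregator earns by selling on the deficit link, and load $j$ makes the prosumer willing to pay for a quantity of order $\eta_j$. A satisfying assignment lets the aggregator set $S(E_j)$ separately for each $j$. Without one, all profitable branches depend on the single number $S(A)$. The next two lemmas make this precise.

\begin{lemma}\label{lem:yes}
Suppose that the formula is satisfiable. Let $0\le\omega_j\le\eta_j/2$ and $\varphi_j\ge0$ for all $j$. Then there are a potential $S$ and vectors $x,\nu\ge0$ on the frame with the following properties.
\begin{enumerate}
\item[(a)] $S(G)=0$, $S(E_j)=\omega_j$, and the tension $w$ of $S$ satisfies $\ell\le y=r+w\le u$ on the frame.
\item[(b)] The vector $\nu$ is supported on saturated arcs, and $x-\nu-w$ is a flow that carries $\varphi_j$ from $G$ to $E_j$ for each $j$.
\item[(c)] $-\sum_{k\in\mathrm{frame}}x_ky_k\ge\sum_j\varphi_j(\eta_j-\omega_j-c\varepsilon)-4H$.
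\end{enumerate}
\end{lemma}
\begin{proof}
Fix a satisfying assignment and set $S(G)=S(A)=0$. In branch $j$, put $\Delta=1-\eta_j+\omega_j$, $S(B_j)=\Delta$ and $S(E_j)=\omega_j$. Let $\Delta_v=0$ if $v$ is true and $\Delta_v=\Delta$ if $v$ is false. Set
\[
\big(S(U_{iv}),\,S(U'_{iv})\big)=
\begin{cases}
(0,\ \Delta_v-\varepsilon)&\text{if clause $i$ is positive,}\\
(\Delta_v,\ \Delta-\varepsilon)&\text{if clause $i$ is negative.}
\end{cases}
\]
Interpolate linearly along all links. All values lie in $[-\varepsilon,1-\varepsilon]$, so $|w_k|\le1/N$. The increase of $S$ is $0$ or $\varepsilon$ on wires, $-\Delta$ on the return link and $1-\eta_j$ on the gap link. On a switch, it is $\varepsilon$ if the literal is true and $\varepsilon-\Delta$ otherwise. This proves (a). The gap links and the switches of true literals are saturated.

Choose one true literal in each clause. In branch $j$, this defines a path from $G$ to $E_j$. It runs forward along the deficit link and $c+1$ free links, and backward along the $c$ chosen switches and the gap link. Start from $x_k=w_k+1/N$ and $\nu=0$. For each $j$, add $\varphi_j$ to $x$ on the forward arcs of this path and to $\nu$ on its backward arcs. The constant flow $1/N$ is a circulation because of the twins, so (b) holds.

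On the forward arcs of the $j$th path, $r$ sums to $-1$ and $w$ sums to $\Delta+c\varepsilon$. Hence $y$ sums to $-(\eta_j-\omega_j-c\varepsilon)$ there. The initial prices lie in $[0,2/N]$ and $|y_k|\le2/N$. They therefore cost at most $LN\cdot4/N^2=4H$, which proves (c).
\end{proof}

\begin{lemma}\label{lem:no}
Suppose that the formula is unsatisfiable. Let $y\in P$, and let $S$ be the potential of $w=y-r$ with $S(G)=0$. Put $\omega_j=S(E_j)$ and $z=1-S(A)$. Then there are a set $\mathcal J\subseteq\{1,\dots,J\}$ and a potential $\hat S$ on the frame, with tension $\hat w$, such that:
\begin{enumerate}
\item[(a)] $|\eta_j-\omega_j-z|\le\varepsilon$ for $j\in\mathcal J$;
\item[(b)] $\hat S(G)=0$, $\hat S(E_j)=\eta_j$ for $j\in\mathcal J$, and $\hat S(E_j)=0$ for $j\notin\mathcal J$;
\item[(c)] on the frame, $\hat y=r+\hat w$ is nonnegative, and $\hat y_k\le u_k$ for every $k$ saturated at $y$;
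\item[(d)] $\sum_{k\in\mathrm{frame}}w_k(\hat w_k-w_k)\le2H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal J$ consist of the branches whose gap link is saturated and for which $S(B_j)-S(A)\le\varepsilon$. For these branches, $\eta_j-\omega_j=1-S(B_j)$. The return link gives $S(B_j)-S(A)\ge-\varepsilon$, and (a) follows.

Define $\hat S(G)$ and $\hat S(E_j)$ by (b), and set $\hat S(A)=1$. If $j\in\mathcal J$, or if the gap link of branch $j$ is not saturated, set $\hat S=1$ at $B_j$ and at all nodes $U_{iv},U'_{iv}$ of that branch.

In any other branch we have $S(B_j)-S(A)>\varepsilon$, so its return link is not saturated. We claim that some clause has no saturated switch in this branch. If not, choose a saturated switch in every clause. As the formula is unsatisfiable, some variable $v$ is chosen both in a positive clause $i$ and in a negative clause $i'$. The wires then give
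\[
S(B_j)\le S(U'_{i'v})+\varepsilon=S(U_{i'v})\le S(U'_{iv})+\varepsilon=S(U_{iv})\le S(A)+\varepsilon,
\]
which is a contradiction. Let $i_0$ be a clause without a saturated switch. Set $\hat S(U_{iv})=1$ for $i\le i_0$ and $\hat S(U'_{iv})=1$ for $i<i_0$. Set $\hat S=0$ at the remaining nodes $U_{iv},U'_{iv}$ and at $B_j$.

The increase of $\hat S$ along any link lies in $[-1,1]$. It equals $1$ on the deficit link and $0$ on free links, and all other links have $\rho=1$. Thus $\rho$ plus the increase is always nonnegative. The increase is nonpositive on wires. It exceeds $\beta$ only on the unsaturated gap links, and on the return links and the switches of clause $i_0$ in the branches just treated. None of these links is saturated, and the increase on each is $1$. On each of them, put the whole increase on one unsaturated arc. On all other links, interpolate linearly. This proves (c).

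The bounds imply $|w_k|\le2/N$ on the frame, and $\sum|\hat w_k|\le1$ on each link. Each link therefore contributes at most $2/N$ to the sum in (d).
\end{proof}

\subsubsection*{Loads for a flat price}
Let $b$ be a positive integer, $\theta=1+1/b$ and $\eta_j=\theta^{-j}$. Load $j$ consists of $m_j$ directed paths from $G$ to $E_j$ and $m_j$ directed paths from $E_j$ to $G$. Each path has $n_j$ new arcs with
\[
q_k=\tilde q_j,\qquad p_k=0,\qquad r_k=1,\qquad\ell_k=-1,\qquad u_k=3 .
\]
Put $\sigma_j=2m_j\tilde q_j/n_j$. The graph is connected and balanced, so Lemma~\ref{lem:graph} applies. The inequalities in Assumption~\ref{as} hold by inspection. A nonnegative vector of $P$ is given by the potential with $S(G)=0$, $S(E_j)=\eta_j$ and $S=1$ at all other named nodes, interpolated linearly.

\begin{lemma}\label{lem:gap}
Suppose that $H\le\sigma_j\eta_j^2\le\theta H$ for all $j$. Then $\OPT\ge H(J/4-5)$ if the formula is satisfiable, and $\OPT\le H(b/2+5)$ otherwise.
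\end{lemma}
\begin{proof}
In the satisfiable case, apply Lemma~\ref{lem:yes} with $\omega_j=\eta_j/2$ and $\varphi_j=\sigma_j\omega_j$. On the loads, interpolate $S$ linearly and set $x=\nu=0$. Then $y\in P$. On load $j$, the flow $-Qw$ carries $\sigma_j\omega_j=\varphi_j$ from $E_j$ back to $G$, so \eqref{eq:kkt} holds. Hence
\[
\pi(x)\ge\sum_j\frac{\sigma_j\eta_j^2}{4}\Big(1-\frac{2c\varepsilon}{\eta_j}\Big)-4H\ge H(J/4-5).
\]

In the unsatisfiable case, let $x\ge0$ be arbitrary and apply Lemma~\ref{lem:no} to $y(x)$. Interpolate $\hat S$ linearly on the loads. There $0\le\hat y_k\le2$, so Lemma~\ref{lem:cert} applies. By the Cauchy--Schwarz inequality on each path, load $j$ contributes at most
\[
\sigma_j\omega_j\big(\hat S(E_j)-\omega_j\big)
\]
to the right side of \eqref{eq:cert}. This is nonpositive for $j\notin\mathcal J$.

Let $\chi(\zeta)=(\zeta(1-\zeta))^+$, which is $1$-Lipschitz. For $j\in\mathcal J$, the contribution is at most
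\[
\sigma_j\eta_j^2\,\chi\Big(\frac{\eta_j-\omega_j}{\eta_j}\Big)\le\theta H\Big(\chi(z\theta^j)+\frac\varepsilon{\eta_j}\Big).
\]
If $z\le0$, all values $\chi(z\theta^j)$ vanish. If $z>0$, the function $\xi\mapsto\chi(z\theta^\xi)$ on $\R$ is unimodal. Its maximum is $\frac14$, and its integral is $1/(2\ln\theta)\le(b+1)/2$. Its sum over the integers is therefore at most $(b+1)/2+\frac14$. Since $\sum_j\varepsilon/\eta_j\le\frac14$, we conclude that
\[
\pi(x)\le2H+\theta H(b/2+1)\le H(b/2+5).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
By Lemma~\ref{lem:gap}, an algorithm with a ratio below
\[
\Gamma=\frac{J/4-5}{b/2+5}
\]
decides satisfiability. In what follows, $b$ and $d$ are integer constants, and we may assume that $c$ is large.

(i) Take $N=b=m_j=n_j=1$, $\tilde q_j=H4^j/2$ and $J=c^d$. Then $\sigma_j\eta_j^2=H$, and all numbers have polynomial bit length. We have $K=L+2J=O(c^{d+2})$ and $\Gamma=\Omega(c^d)$. Hence $\Gamma>K^{1-\delta}$ if $d>(1-\delta)(d+2)$.

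(ii) Take $N=c^d$ and $\bar q=N^a$. Let $J$ be the largest integer with $\theta^{2J}\le\bar qN^2$, so that $J=O(\log N)$. We need $\bar\sigma_j\le\sigma_j\le\theta\bar\sigma_j$, where
\[
\bar\sigma_j=H\theta^{2j}\in[1/N,\ L\bar qN].
\]
Choose
\[
\begin{array}{llll}
\tilde q_j=1,& m_j=b,& n_j=\lfloor2b/\bar\sigma_j\rfloor&\text{if }\bar\sigma_j\le2,\\[2pt]
\tilde q_j=\min\{\bar q,\bar\sigma_j/2\},& m_j=\lceil b\bar\sigma_j/(2\tilde q_j)\rceil,& n_j=b&\text{if }\bar\sigma_j>2 .
\end{array}
\]
In both cases the number being rounded is at least $b$. Rounding therefore increases $\sigma_j$ by a factor of at most $\theta$, as required.

Each load has at most $4b^2LN$ arcs. Consequently,
\[
N\le K=O(c^2N\log^2N),
\]
so $K\le N^{1+3/d}$ for large $c$. Also $1\le q_k\le N^a\le K^a$. Since $\ln\theta\le1/b$, we have $J\ge\frac b2(a+2)\ln N-1$. It follows that
\[
\Gamma\ge\frac b{b+10}\cdot\frac d{d+3}\cdot\frac{a+2}4\ln K-O(1).
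\]
For sufficiently large constants $b$ and $d$, this exceeds $(1-\delta)\frac{a+2}{4}\ln K$.
\end{proof}

\subsection{Lower Bound for Equal Weights}

With a flat price and equal weights, the threshold is $\frac12\ln K$. We now show that equal weights give no such protection when the wholesale price varies over time.

\begin{theorem}\label{thm:equal}
Fix $\delta\in(0,1)$. On instances with $Q=I$ that satisfy Assumption~\ref{as}, it is NP-hard to approximate BLP within $K^{1-\delta}$.
\end{theorem}
\begin{proof}
Use the frame with $N=1$ and $\eta_j=2^{-j}$, so that $H=L$. Put $\varphi_j=2^jH$, and note that $c\varepsilon\sum_j\varphi_j\le H/2$. Load $j$ has one new node $X_j$ and the following five arcs of weight $1$.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Arc & $r$ & $\ell$ & $u$ & $p$\\
\midrule
$E_j\to X_j$ & $\varphi_j+1$ & $-1$ & $\varphi_j+2$ & $0$\\
$X_j\to G$ & $-\varphi_j$ & $-2\varphi_j$ & $0$ & $2\varphi_j$\\
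$E_j\to G$ & $1$ & $-1$ & $1+\varepsilon$ & $0$\\
$G\to E_j$ (two copies) & $1$ & $-1$ & $3$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

The graph is connected and balanced. Assumption~\ref{as} holds, with a nonnegative vector of $P$ given by the same potential as in Section~\ref{sec:flat} on the frame and by $S(X_j)=-\varphi_j$.

Suppose that the formula is satisfiable. Apply Lemma~\ref{lem:yes} with $\omega_j=0$, and set $S(X_j)=-\varphi_j$. Then $y=0$ on $X_j\to G$ and $y=1$ on the other load arcs, so $y\in P$. On the loads, take $x=p$ and $\nu=0$. The flow $x-w$ carries $\varphi_j$ along $E_j\to X_j\to G$ and vanishes on the other three arcs. Thus \eqref{eq:kkt} holds. The loads contribute nothing to the profit, and so
\[
\OPT\ge\sum_j\varphi_j(\eta_j-c\varepsilon)-4H\ge(J-5)H .
\]

Suppose that the formula is unsatisfiable. Let $x\ge0$, apply Lemma~\ref{lem:no} to $y(x)$, and set $\hat S(X_j)=-\varphi_j$. Then $0\le\hat y_k\le u_k$ on all load arcs, so Lemma~\ref{lem:cert} applies. For a fixed $j$, write
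\[
v=\hat S(E_j),\qquad\xi=S(X_j)+\varphi_j,\qquad e=\xi-\omega_j .
\]
On $X_j\to G$, we have $y=-\xi$, $w=\varphi_j-\xi$ and $\hat y-y=\xi$. On $E_j\to X_j$, we have $w=e-\varphi_j$ and $\hat y-y=-v-e$. These two arcs contribute
\[
-2\varphi_j\xi+(\varphi_j-\xi)\xi+(\varphi_j-e)(v+e)=\varphi_j(v-\omega_j)-\xi^2-e(v+e)\le\varphi_j(v-\omega_j)+\tfrac14
\]
to the right side of \eqref{eq:cert}. Each of the other three arcs contributes $w_k(\hat w_k-w_k)\le\hat w_k^2/4\le\frac14$. Hence
\[
\pi(x)\le2H+J+\sum_j\varphi_j\big(\hat S(E_j)-\omega_j\big).
\]

The upper bound on $E_j\to G$ gives $\omega_j\ge-\varepsilon$. For $j\notin\mathcal J$, the $j$th term is therefore at most $\varphi_j\varepsilon$. If $\mathcal J\ne\emptyset$, let $j^*$ be its largest element. For $j\in\mathcal J$, Lemma~\ref{lem:no}(a) gives
\[
\eta_j-\omega_j\le\eta_{j^*}-\omega_{j^*}+2\varepsilon\le\eta_{j^*}+3\varepsilon .
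\]
Since $\eta_{j^*}\sum_{j\le j^*}\varphi_j\le2H$, the whole sum is at most $2H+3\varepsilon\sum_j\varphi_j\le\frac72H$. As $J\le H$, we obtain $\OPT\le7H$.

The two cases differ by a factor of at least $(J-5)/7$, and $K=L+5J=O(Jc^2)$. Taking $J=c^d$ for a constant $d$ with $d>(1-\delta)(d+2)$ completes the proof.
\end{proof}

\subsection{Interpretation of the Theorems for the RTM}

Each hard instance describes a prosumer with
\[
s=u,\qquad\underline h=0,\qquad h^0=u-r>0,\qquad\bar h=u-\ell\ge s .
\]
These are the settings that \cite[Section~3.4]{SSC} recommends for meeting its sign conditions. In addition, $Q$ is diagonal and $F$ is nonpositive with full row rank. Among the hypotheses of \cite[Theorems~3 and~4]{SSC}, only the orthogonality of the rows of $F$ fails.

The bounds are worst-case statements. The instances use many overlapping windows of different lengths, and the bounds $K^{1-\delta}$ use numbers with polynomially many bits. Within this class, Theorem~\ref{thm:up} shows that little can be gained from elaborate pricing algorithms. For a flat price and polynomially bounded weights, tuning a single markup gives an asymptotically optimal guarantee unless $\mathrm P=\mathrm{NP}$.

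\section{Conclusions}\label{sec:con}

The exact convex formulation of \cite{SSC} does not extend to overlapping demand windows, even approximately within a constant factor, unless $\mathrm P=\mathrm{NP}$. Under Assumption~\ref{as}, the best polynomial-time ratio is then $K^{1+o(1)}$ in the sense of Table~\ref{tab}. For a flat wholesale price and weights in $[1,K^a]$, it is asymptotically $\frac{a+2}4\ln K$. In both cases, a short list of convex problems attains the bound.

The lower-order gap between $K^{1-\delta}$ and $K\log K$ remains open. Our lower bounds also leave open the case in which each time-step belongs to a bounded number of windows.

\end{document}
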